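# A short proof of the risk bound for the generalized $C_p$ criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Birgé and Massart (2001b) on penalized least squares over a countable family of Gaussian linear models. One exponential moment is computed for each model, at a scale that depends on its weight. The sum of the corresponding exponentials is integrable, and this yields both the existence of the estimator and its risk bound. No deviation inequality or integration of tails is needed. The proof covers the full range of penalties in the original theorem and reduces its remainder term by the factor $e^{-1/2}$.

*AMS subject classifications.* Primary 62G05; secondary 62J05.

*Key words and phrases.* Gaussian model selection, Mallows' $C_p$, oracle inequality, exponential moment.

## 1 Introduction

### 1.1 Choosing a regression model

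Suppose that a vector $s\in\mathbb R^n$ is observed with independent $\mathcal N(0,\varepsilon^2)$ errors and is estimated by least squares on a subspace $S$ of dimension $D$, spanned by some explanatory variables. The quadratic risk is $d^2(s,S)+\varepsilon^2D$, where $d$ is the Euclidean distance. The first term is unknown, so a choice between subspaces has to be made from the data. Mallows (1973) does this by adding the penalty $2\varepsilon^2D$ to the residual sum of squares. When many subspaces have the same dimension, some of them fit the noise well by chance, and a heavier penalty is required. The theorem studied here says how much is enough.

### 1.2 Gaussian linear processes and penalized estimators

We work in the setting of Birgé and Massart (2001a, 2001b), which includes this example and the white noise model. Let $s$ be an unknown element of a real Hilbert space $\boldsymbol H$, let $\mathbb S$ be a linear subspace of $\boldsymbol H$, and let $\varepsilon>0$ be known. The observation is
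$$
Y(t)=\langle s,t\rangle+\varepsilon Z(t),\qquad t\in\mathbb S,
$$
where $Z$ is a centered Gaussian process, linear in $t$, with $\mathbb E[Z(t)Z(u)]=\langle t,u\rangle$.

The models form a finite or countable family $\{S_m\}_{m\in\mathcal M}$ of subspaces of $\mathbb S$, with finite dimensions $D_m\ge0$. The projection estimator $\hat s_m$ minimizes $\|t\|^2-2Y(t)$ over $S_m$. In an orthonormal basis $(\varphi_j)$ of $S_m$ it equals $\sum_jY(\varphi_j)\varphi_j$, and the minimum value is $-\|\hat s_m\|^2$. Given a penalty $\operatorname{pen}:\mathcal M\to[0,+\infty)$, the penalized projection estimator is
$$
\tilde s=\hat s_{\hat m},\qquad \hat m\in\operatorname*{argmin}_{m\in\mathcal M}\left\{\operatorname{pen}(m)-\|\hat s_m\|^2\right\}. \tag{1.1}
$$
Ties are broken by any measurable rule. When $\mathcal M$ is infinite, the existence of $\hat m$ has to be proved.

A space may be listed under several indices. Since all copies of $\{0\}$ give the estimator $0$, we regard them as a single index, carrying the infimum of their penalties.

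### 1.3 Earlier approaches

Birgé and Massart (2001a) attached a weight $L_m$ to each model and used Gaussian concentration to treat penalties of at least $K\varepsilon^2D_m(1+\sqrt{2L_m})^2$, with $K>1$. Massart (2007, Chapter 4) presents that method, and Massart and Rivoirard (2025) give a recent account for Rademacher errors.

The sharper result considered here is Theorem 2 of Birgé and Massart (2001b); see also their 2007 article, and Arlot (2019) for its role in the theory of minimal penalties. Its constants are explicit, and its leading constant can be arbitrarily close to one. The original proof establishes a deviation inequality, applies it to all models at every confidence level, and integrates over the level. Existence is proved separately.

Baraud, Giraud and Huet (2009), who allow an unknown variance, bound the error due to selection by a sum of expected positive parts. For known variance this leads to the short proof in Giraud (2015, Chapter 2). That proof still integrates a concentration inequality, and it concerns the earlier penalty rather than the sharper theorem.

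Summing exponential moments over a list of candidates is standard in the minimum description length literature; see Barron and Cover (1991) and Chatterjee and Barron (2014). There, all candidates share one exponent. Exponents that vary with the model occur in Chernoff bounds, for instance in Cavalier and Golubev (2006) and, implicitly, in the deviation inequality of Birgé and Massart. Our observation is that one explicit exponent per model, with no confidence level, is enough for the whole of the sharper theorem.

Section 2 states the result and compares the two arguments. Section 3 contains the proof.

## 2 How large a penalty is enough?

### 2.1 The risk bound

Write $\mathcal M^\star=\{m\in\mathcal M\mid D_m>0\}$.

**Theorem 1** *Let $\{L_m\}_{m\in\mathcal M}$ be nonnegative weights with*
$$
\Sigma=\sum_{m\in\mathcal M^\star}e^{-L_mD_m}<+\infty .
$$
*Fix $\theta\in(0,1)$ and $K>2-\theta$, and put*
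$$
Q_m=\varepsilon^2D_m\left(K+2(2-\theta)\sqrt{L_m}+2\theta^{-1}L_m\right),\qquad
T=\frac{(2-\theta)^2}{K+\theta-2}+\frac2\theta .
$$
*Assume that $\delta=\sup_{m\in\mathcal M}\{Q_m-\operatorname{pen}(m)\}<+\infty$. Then, for every $s\in\boldsymbol H$, the minimum in (1.1) is almost surely attained, and*
$$
(1-\theta)\,\mathbb E\left[\|s-\tilde s\|^2\right]\le
\inf_{m\in\mathcal M}\left\{d^2(s,S_m)+\operatorname{pen}(m)-\varepsilon^2D_m\right\}
+\delta+e^{-1/2}\,T\,\Sigma\,\varepsilon^2 . \tag{2.1}
$$
*In particular, the penalty $\operatorname{pen}(m)=\varepsilon^2D_m(2+3\sqrt{L_m}+4L_m)$ gives*
$$
\mathbb E\left[\|s-\tilde s\|^2\right]\le
2\inf_{m\in\mathcal M}\left\{d^2(s,S_m)+\varepsilon^2D_m\left(1+3\sqrt{L_m}+4L_m\right)\right\}
+17e^{-1/2}\,\Sigma\,\varepsilon^2 . \tag{2.2}
$$

*Remark:* Birgé and Massart (2001b) assume that $\operatorname{pen}(m)\ge Q_m$ outside a finite set $\bar{\mathcal M}$. In that case
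$$
\delta\le 0\vee\sup_{m\in\bar{\mathcal M}}\{Q_m-\operatorname{pen}(m)\}<+\infty ,
$$
so (2.1) and (2.2) imply their bounds (2.8) and (2.10), which have $1$ in place of $e^{-1/2}$. The supremum over $\bar{\mathcal M}$ in their statement must be read as nonnegative, as above. Otherwise, taking for $\bar{\mathcal M}$ one extra model with a huge penalty would make the upper bound negative.

### 2.2 What is simplified?

We keep two ingredients of the original proof: the algebraic decomposition of the loss, and the usual bound on the Laplace transform of a chi-square variable. Both are derived below. The following steps are no longer needed:

1. the deviation inequality for the sum of a chi-square and a normal variable (their Lemma 1), and the inversion result behind it (their Lemma 2, whose proof is in an earlier paper);
2. the events indexed by a confidence level, the extraction of that level from under a square root, and the integration over it;
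3. the separate existence proof, with its second family of events and its auxiliary small parameter.

They are replaced by the single estimate (3.5) and the inequality $y\le e^{y-1}$.

The proof also settles a detail left open by the original argument. The model $\{0\}$ is allowed in the theorem and is omitted from $\Sigma$, but it contributes a term to the union bound (6.9) of Birgé and Massart (2001b). When this model is present, that argument therefore gives $\Sigma+1$ instead of $\Sigma$. One use of the Cauchy–Schwarz inequality in Section 3.4 shows that $\Sigma$ is correct.

## 3 Proof of Theorem 1

Dividing $Y$ and $s$ by $\varepsilon$, and the penalty by $\varepsilon^2$, we may assume that $\varepsilon=1$. Put $a=2-\theta$. Then $K>a$, and $2/\theta>2a$ because $1-a\theta=(1-\theta)^2>0$.

### 3.1 Decomposing the loss

The map $t\mapsto Z(t)$ is a linear isometry from $\mathbb S$ into $\mathbb L_2(\mathbb P)$. Extend it linearly to $\boldsymbol H$, by continuity on the closure of $\mathbb S$ and by zero on $\mathbb S^\perp$. The extended family is centered Gaussian, with $\operatorname{Var}Z(t)\le\|t\|^2$ for all $t$, and $\mathbb E[Z(t)Z(u)]=\langle t,u\rangle$ whenever $u\in\mathbb S$.

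Let $s_m$ be the orthogonal projection of $s$ onto $S_m$, let $(\varphi_j)$ be an orthonormal basis of $S_m$, and set
$$
d_m=\|s-s_m\|,\qquad V_m=\sum_{j=1}^{D_m}Z(\varphi_j)^2,\qquad W_m=Z(s)-Z(s_m).
$$
Then $V_m\sim\chi^2(D_m)$, and $W_m$ is centered normal with variance at most $d_m^2$. They are independent because $s-s_m\perp S_m$.

Since $\hat s_m=s_m+\sum_jZ(\varphi_j)\varphi_j$, we have
$$
\|s-\hat s_m\|^2=d_m^2+V_m,\qquad \|\hat s_m\|^2=\|s_m\|^2+2Z(s_m)+V_m .
$$
Adding $\|s\|^2+2Z(s)$ to the criterion in (1.1) leaves its minimizers unchanged and turns it into
$$
R_m=d_m^2+\operatorname{pen}(m)-V_m+2W_m,\qquad\text{with}\quad \mathbb E[R_m]=d_m^2+\operatorname{pen}(m)-D_m . \tag{3.1}
$$
As $\operatorname{pen}(m)+\delta\ge Q_m$, it follows that, for every $m\in\mathcal M$,
$$
(1-\theta)\|s-\hat s_m\|^2\le R_m+\delta+X_m,\qquad\text{where}\quad X_m=aV_m-2W_m-\theta d_m^2-Q_m . \tag{3.2}
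$$

### 3.2 One exponential moment for each model

Let $\tau\ge2/\theta$. By independence and the Laplace transforms of the chi-square and normal laws,
$$
\begin{aligned}
\tau\log\mathbb E\left[e^{X_m/\tau}\right]
&\le-\frac{\tau D_m}{2}\log\left(1-\frac{2a}\tau\right)+\left(\frac2\tau-\theta\right)d_m^2-Q_m\\
&\le D_m\left(a+\frac{a^2}{\tau-2a}\right)-Q_m .
\end{aligned} \tag{3.3}
$$
The second line uses $2/\tau\le\theta$ and $-\log(1-x)=\sum_{k\ge1}x^k/k\le x+x^2/[2(1-x)]$ for $0\le x<1$.

Now choose
$$
\tau_m=\frac2\theta+\frac{a^2}{K-a+a\sqrt{L_m}},\qquad\text{so that}\quad \frac2\theta\le\tau_m\le T . \tag{3.4}
$$
The inequalities $2/\theta>2a$ and $K>a$ give, respectively,
$$
a+\frac{a^2}{\tau_m-2a}\le K+a\sqrt{L_m}
\qquad\text{and}\qquad
\tau_mL_m\le a\sqrt{L_m}+\frac{2L_m}\theta .
$$
The two right-hand sides add up to $Q_m/D_m$ for $m\in\mathcal M^\star$. Hence (3.3) yields $\mathbb E[e^{X_m/\tau_m}]\le e^{-L_mD_m}$, and
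$$
G=\sum_{m\in\mathcal M^\star}e^{X_m/\tau_m}\qquad\text{satisfies}\qquad\mathbb E[G]\le\Sigma . \tag{3.5}
$$

### 3.3 Existence of $\tilde s$

By (3.5), $G$ is finite almost surely. Suppose that $m\in\mathcal M^\star$ and $R_m+\delta\le c$ for some $c>0$. Then $X_m\ge-c$ by (3.2), so $m$ contributes at least $e^{-c\theta/2}$ to $G$. On the event $\{G<+\infty\}$, every sublevel set of $m\mapsto R_m$ is therefore finite, and the minimum is attained.

### 3.4 Bounding the risk

Let $A=\{D_{\hat m}=0\}$ and $p=\mathbb P[A]$. The event $A$ is empty unless $\{0\}$ is one of the models. For $m\in\mathcal M^\star$, (3.4) and $y\le e^{y-1}$ give
$$
X_m+\frac1\theta\le\tau_m\left(\frac{X_m}{\tau_m}+\frac12\right)\le\tau_m\,e^{X_m/\tau_m-1/2}\le e^{-1/2}\,TG .
$$
This bounds $X_{\hat m}$ on $A^c$, while on $A$ we have $X_{\hat m}=-2Z(s)-\theta\|s\|^2$.

Fix any $m\in\mathcal M$. Applying (3.2) to $\hat m$ and using $R_{\hat m}\le R_m$, we obtain
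$$
(1-\theta)\|s-\tilde s\|^2\le R_m+\delta+e^{-1/2}\,TG-\left[\theta^{-1}\mathbb 1_{A^c}+\left(2Z(s)+\theta\|s\|^2\right)\mathbb 1_A\right]. \tag{3.6}
$$
Since $Z(s)$ is centered, the Cauchy–Schwarz inequality gives
$$
\mathbb E[Z(s)\mathbb 1_A]=\mathbb E[Z(s)(\mathbb 1_A-p)]\ge-\|s\|\sqrt{p(1-p)} .
$$
The bracket in (3.6) thus has expectation at least
$$
\frac{1-p}\theta-2\|s\|\sqrt{p(1-p)}+\theta p\|s\|^2
=\left(\sqrt{\frac{1-p}{\theta}}-\|s\|\sqrt{\theta p}\right)^2\ge0 .
$$
Taking expectations in (3.6), using (3.1) and (3.5), and then taking the infimum over $m$ proves (2.1). Finally, (2.2) is the case $\theta=1/2$, $K=2$, for which $\delta=0$ and $T=17/2$. □

*Remark:* A common scale for all models would not suffice in this calculation. Even with the exact transform in the first line of (3.3), a scale $\tau\ge2/\theta$ valid for all weights would have to satisfy
$$
-\frac\tau2\log\left(1-\frac{2a}\tau\right)+\tau L\le K+2a\sqrt L+\frac{2L}\theta\qquad\text{for all }L\ge0 .
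$$
Letting $L\to+\infty$ forces $\tau=2/\theta$. Taking $L=0$ then gives $K\ge-2\theta^{-1}\log(1-\theta)>2$. The dependence of $\tau_m$ on $L_m$ is what reaches the whole range $K>2-\theta$, including Mallows' value $K=2$.
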